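# State-Temporal Compression From Function Approximation: Low-Dimensional Value Functions Yield Few Exact Subgoals

Claude

*Autonomous unpublished manuscript*

**Abstract**—A large reinforcement learning (RL) problem can be reduced by approximating its value functions with few parameters, or by replacing it with a small problem over subgoals. We prove that, at long horizons, the first reduction implies the second. Consider a finite Markov decision process (MDP) with effective horizon $H$. Suppose that one function class of pseudo-dimension $d$ approximates the optimal action values of all rewards in $[0,1]$ to additive error $K\ge1$. Then there is a reward-independent abstraction with at most $\lceil d\log_2H\rceil$ states whose abstract model is exact and which loses at most $\varepsilon H$ in the original MDP for every reward. Its subgoals are state distributions, and its options last $K\,\mathrm{poly}(d,\log H)/\varepsilon^2$ steps in expectation. For a linear class, $2d$ states suffice and the duration bound is independent of $H$. We also prove a converse at a coarser accuracy, and show that neither the polynomial factor in the duration nor, for nonlinear classes, the dependence on $H$ can simply be dropped. These are existence results, and our polynomial has high degree.

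**Index Terms**—Semi-Markov decision process (SMDP), option, subgoal, state-temporal compression, function approximation, low-rank MDP

## 1 Introduction

Tasks with many states and long horizons are commonly handled in two ways. Function approximation keeps the MDP and describes its values with few parameters. State-temporal compression replaces the MDP with a small SMDP whose actions are options that lead to subgoals. The second outcome is stronger, since all long-range planning then takes place in a small table.

Guo *et al.* [1] compress an MDP by clustering states that are close in a geodesic metric. Their guarantee is relative to the best policy over subgoal options. They leave open whether some subgoal space preserves the optimum of the MDP itself, and whether subgoals can serve arbitrary tasks. They also observe that a low-dimensional representation need not have few states.

Geodesic closeness is only one source of compressibility. If every action leads to a uniformly random state, all states of a large MDP are far apart, although the problem is essentially one-dimensional. This suggests a broader question: *can subgoals compress every MDP that a function approximator can compress?*

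We answer positively when the approximator is accurate for all rewards and the horizon exceeds its error by a polynomial factor. We assume nothing about reversibility, communication, mixing, or smoothness. Our contributions are as follows.

- We define a value dimension, which is bounded by the pseudo-dimension of any approximating class and by the dimension of any continuous task embedding. We show that value dimension $d$ yields an exact, near-optimal compression with $\lceil d\log_2H\rceil$ states.
- For linear features we obtain $2d$ states. In particular, every MDP of transition rank $d$ becomes a $2d$-state SMDP, with options of duration $\mathrm{poly}(d)/\varepsilon^2$ and loss $\varepsilon H$.
- We prove a converse at a coarser accuracy and two lower bounds.

Section 2 reviews earlier work, and Section 3 defines the compression. Section 4 states the main results, and Section 5 gives the construction. Section 6 presents the lower bounds, and Section 7 concludes. All proofs are in the Supplementary Materials at the end.

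## 2 Background and Related Work

We fix finite sets $S$ and $A$, transition probabilities $p$, and a discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$ and $Z=S\times A$. Elements of $Z$ are called *pairs*. A *task* is a reward function $r\in[0,1]^Z$, with optimal values $V_r,Q_r$ and a fixed optimal policy $\pi_r$. Thus $Q_r$ is the unique solution of
$$Q_r=r+\mathcal TQ_r,\qquad (\mathcal Tf)(z)=\gamma\sum_s p(s\mid z)\max_a f(s,a).$$

We treat discounting as killing: after each action, the process dies with probability $1-\gamma$. For a measure $\mu$, we write $|\mu|$ for its mass and $\mu(f)$ for the integral of $f$. The pointwise minimum of measures is $\mu\wedge\eta$.

### 2.1 Temporal Compression

An option is a policy with a termination rule [2]. Our options can start anywhere and take at least one step. They may use private randomness and the history since their initiation. We write $R_r(s,o)$ for the expected reward of option $o$, and $P(s'\mid s,o)$ for the probability that it terminates alive at $s'$.

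Konidaris *et al.* [3] build symbolic models from subgoal options, whose terminal distributions do not depend on where they start. Rodriguez-Sanchez and Konidaris [4] tie this property to finite dynamics-preserving abstractions. Both works take the options as given.

### 2.2 State Compression

Aggregation merges states with similar models or values [5], [6]. Feature methods instead represent many tasks in one low-dimensional space [7], [8]. Without temporal abstraction, low dimension is much weaker than having few states. Agarwal *et al.* [9] give MDPs of constant transition rank that need arbitrarily many states in a block representation. They also give MDPs of rank $d$ that need $2^{\Omega(\sqrt d)}$ latent variables.

### 2.3 State-Temporal Compression

Abel *et al.* [10] and Cipollone *et al.* [11] give conditions under which a supplied abstraction supports near-optimal options. We instead derive the existence of a small abstraction from the complexity of the value functions.

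For uncontrolled chains, stopping in a prescribed distribution is the subject of regeneration by splitting [12] and of the forget time [13]. We use the splitting idea. The additional difficulty is control. Steering to a subgoal can do irreversible harm, and the same subgoals must be safe for all tasks.

## 3 Exact Subgoal Compression Framework

As in [1], [5], an abstraction is a map $\phi:S\to X$ together with probability weights $w(\cdot\mid x)$ supported on $\phi^{-1}(x)$. We regard these distributions as the subgoals. Write $P(x\mid s,o)=\sum_{s'\in\phi^{-1}(x)}P(s'\mid s,o)$.

**Definition 1.** *An option $o$ is* exact *if, for all $s,s'\in S$,*
$$P(s'\mid s,o)=P(\phi(s')\mid s,o)\;w(s'\mid\phi(s')).$$
*It has* duration at most $L$ *if, given any history of its execution, the expected number of further steps before termination or killing is at most $L$.*

Let $O_L$ be the set of all exact options of duration at most $L$. This set does not depend on the task. The abstract SMDP has states $X$ and actions $O_L$, and its model is obtained by averaging $R_r(s,o)$ and $P(x'\mid s,o)$ over $s\sim w(\cdot\mid x)$.

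Whenever an exact option ends in $x$, the ground state has law $w(\cdot\mid x)$. Hence every abstract policy, started from that law, earns exactly what the abstract model predicts. If $v_r\in\mathbb R^X$ is the optimal abstract value, the value attainable from a ground state is
$$V_r^\phi(s)=\sup_{o\in O_L}\Big[R_r(s,o)+\sum_xP(x\mid s,o)v_r(x)\Big].$$

**Definition 2.** *An $(N,L,\varepsilon)$-compression is an abstraction with $|X|\le N$ such that $V_r^\phi(s)\ge V_r(s)-\varepsilon H$ for every task $r$ and every state $s$.*

The benchmark is thus the optimum of the original MDP. Different tasks may choose different options from $O_L$.

## 4 Dimensions for State-Temporal Compression

### 4.1 Value Dimension

We use a continuous variant of the fat-shattering dimension [14].

**Definition 3.** *The* value dimension *$\dim_K$ is the largest $k$ for which there are pairs $z_1,\dots,z_k$, numbers $c_1,\dots,c_k$, and a continuous map $\theta\mapsto r_\theta$ from $[-1,1]^k$ to tasks such that*
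$$\theta_i\big(Q_{r_\theta}(z_i)-c_i\big)>K\quad\text{whenever }|\theta_i|=1.$$

Approximation errors are measured in the supremum norm.

**Proposition 1.** *Each of the following implies $\dim_K\le d$.*

*(a) Every $Q_r$ is within $K$ of a member of one function class of pseudo-dimension $d$.*

*(b) There are a continuous map $e$ from tasks to $\mathbb R^d$ and an arbitrary decoder $\Psi$ with $|Q_r(z)-\Psi(z,e(r))|\le K$ for all $r,z$.*

*Proof.* See Supplement A. □

Part (a) applies to linear features and to neural networks. Part (b) applies to learned task embeddings.

### 4.2 From Dimension to Compression

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Let $d\ge1$ be an integer, $K\ge1$, and $\varepsilon\in(0,1)$. Every finite MDP with $\dim_K\le d$ has an $(N,L,\varepsilon)$-compression with*
$$N=\lceil d\log_2H\rceil,\qquad L=c_0\,d^{35}N^2K/\varepsilon^2 .$$
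*If every $Q_r$ is within $K$ of one linear space of dimension $d$, the same holds with $N=2d$.*

*Proof.* See Section 5 and Supplements B–E. □

Neither bound involves $|S|$ or $|A|$. The theorem is informative when $H$ is much larger than $L$. We have not optimized the exponent.

If the transition matrix has rank $d$, then $Q_r-r$ lies in its column space. The linear case therefore applies with $K=1$.

**Corollary 1.** *Every finite MDP of transition rank $d$ has, for every discount, a $(2d,\,O(d^{37}/\varepsilon^2),\,\varepsilon)$-compression.*

So the separations in [9] do not obstruct near-optimal control once options of polynomial duration are allowed.

### 4.3 From Compression to Dimension

**Theorem 2.** *If an $(N,L,\varepsilon)$-compression exists, then $\dim_{L+\varepsilon H}\le N$.*

*Proof.* See Supplement A. □

The least number of subgoals therefore lies between the value dimensions at two accuracies, up to a logarithmic factor.

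## 5 Construction of the Compression

Assume $\dim_K\le d$, and set
$$k=d+1,\quad \delta=\frac1{100k^2},\quad \ell=\frac{5K}{\delta},\quad C=\frac{2k}{\delta},\quad n=2C,\quad D=\frac{2^{15}C^4\ell}{\delta},\quad T=\Big\lceil\frac{4D}{\varepsilon}\Big\rceil .$$
Throughout this section $H\ge4T$, so in particular $\ell/H\le\delta/2$. The other case is trivial and is treated in Supplement E.

### 5.1 Runs and Rounds

A *run* starts at a pair $Z_0$, follows a policy, and stops at a randomized stopping time $\tau\ge0$. The action in $Z_\tau$ has then been chosen but not executed. The *outcome* of the run is the sub-probability law $\mu$ of $Z_\tau$ on survival. Duration is defined as for options.

Let $\Delta_r(s,a)=V_r(s)-Q_r(s,a)\ge0$. The *reward* and *regret* of a run are
$$R_r=\mathbb E\sum_{t=0}^{\tau-1}r(Z_t),\qquad \rho_r=\mathbb E\sum_{t=1}^{\tau}\Delta_r(Z_t),$$
where terms after killing are zero. Both add when runs are concatenated. Telescoping the Bellman equation gives, for a run from $z$,
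$$Q_r(z)-\mu(Q_r)=R_r+\rho_r. \tag{1}$$
This includes runs that never stop, for which $\mu=0$.

A *round* is a run that stops with probability $1/\ell$ before each step. It has duration at most $\ell$ and satisfies $|\mu|\ge1-\ell/H$. The values $(\mu,\rho_r)$ attainable by rounds from a given distribution form a compact convex set, namely an affine image of the occupancy polytope for discount $\gamma(1-1/\ell)$. For $u\in[0,1]^Z$, define
$$f_{r,u}(z)=\min_{\text{rounds from }z}\big[\mu(u)+\rho_r/\ell\big]\in[0,1].$$

**Lemma 1.** *There is a task $r'$, continuous in $u$, with $\ell f_{r,u}=Q_r+H-3Q_{r'}$.*

Thus the value dimension also constrains short-range behavior.

**Lemma 2.** *There do not exist a task $r$, distributions $\sigma_1,\dots,\sigma_k$, functions $u_1,\dots,u_k\in[0,1]^Z$, and rounds from the $\sigma_i$ with outcomes $\alpha_i$ and $r$-regrets $\rho_i$, such that for every $i$*
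$$1-\sigma_i(f_{r,u_i})+\sum_{j>i}\alpha_i(u_j)+\frac{\rho_i}{\ell}\le\frac1{4k}. \tag{2}$$

A distribution $\sigma$ *meets* a measure $\eta$ *under* $r$ if some round from $\sigma$ has $\rho_r\le\ell$ and $|\mu\wedge\eta|\ge\delta/2$.

**Lemma 3.** *If $\sigma$ does not meet $\eta$ under $r$, then some $u\in[0,1]^Z$ has $\sigma(f_{r,u})\ge1-\delta$ and $\eta(u)\le\delta$.*

*Proofs.* See Supplement B. □

### 5.2 Phase 1: Subgoals for One Task

**Lemma 4.** *For each task $r$, there are at most $n$ distributions $\nu^r_1,\nu^r_2,\dots$ on $Z$ and a run with the following properties from every starting pair. Its $r$-regret and its duration are at most $D$. Unless killed, it outputs a label $i$, and given that label its final pair has law $\nu_i^r$.*

*Proof.* See Supplement C. □

A *lap* of $r$ follows $\pi_r$ for $T$ steps, continues with $\pi_r$ for $M=1+256n^3/\delta$ rounds, and ends with the run of Lemma 4. Its regret is at most $D$. Since $M\ell\le D$, its duration is at most $2T$. It is therefore killed with probability at most $2T/H\le1/2$.

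### 5.3 Phase 2: Subgoals Shared by All Tasks

A *scene* $(r,i)$ is a lap of $r$ started from $\nu_i^r$. The key observation is that a scene which can be replayed often must be harmless for every task.

A *double lap* consists of two consecutive laps of $r$. Consider all policies, from all initial pairs, that begin double laps at stopping times and execute them with fresh randomness, without interruption or overlap. Let $G^*$ be the supremum of the expected number of double laps whose first lap outputs $i$.

The *frequency* $G$ of the scene is the largest power of two not exceeding $\max(1,G^*)$. Since $G^*\le H/T$, there are at most $\log_2H$ possible frequencies.

**Lemma 5.** *For every scene there are an index $1\le t<M$, an event $E$ determined by the living pair at the end of round $t$, and a target label with the following properties. Let $\sigma$ be the law of that pair given $E$, and let $\alpha$ be the outcome of round $t+1$ started from $\sigma$.*

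*(a) $\Pr(E)\ge1/(4n)$.*

*(b) There is $\alpha^\circ\le\alpha$ with $|\alpha-\alpha^\circ|\le\delta$ such that, from every pair in its support, the rest of the lap outputs the target label with probability at least $1/(8n)$.*

*(c) Let $r'$ be any task with $Q_{r'}\le B$. The part of the lap after round $t$, started from $\sigma$, has $r'$-regret at most $4nB/G$. Moreover, $\sigma(r')\le8nB/(G\ell)$.*

Put $\lambda_G=\delta^2\ell G/(nkH)\le1$.

**Algorithm 1. Subgoal selection**

1. Set $\eta=0$, and process the frequencies $G$ in decreasing order.
2. While some scene $(r,i)$ of frequency $G$ has a distribution $\sigma$ that does not meet $\eta$ under the task $\lambda_Gr$, select that scene and add its $\alpha^\circ$ to $\eta$.

**Lemma 6.** *Algorithm 1 selects at most $d$ scenes of each frequency. In the linear case it selects fewer than $2d$ scenes in total.*

So at most $N$ scenes are selected, with $N$ as in Theorem 1. For a selected scene $b$, draw a pair from the distribution of its target label, and let $\omega_b$ be the law of the next state under $p$.

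**Lemma 7.** *There are an abstraction with $|X|\le N$ and abstract states $x(b)$ such that $\omega_b\ge w(\cdot\mid x(b))/(4N)$ for every selected $b$.*

*Proofs.* See Supplement D. □

This is the abstraction of Theorem 1.

### 5.4 Phase 3: The Option for a Task

Consider any scene $(r,i)$, of frequency $G$. By the stopping condition of Algorithm 1, there are a selected scene $b$ of frequency at least $G$ and a *transfer round* from $\sigma$ with
$$\rho_r\le\ell/\lambda_G,\qquad |\mu\wedge\alpha_b^\circ|\ge\delta/(2N). \tag{3}$$
Let $q=\varepsilon\delta^2/(16n^2k)$.

**Algorithm 2. The option $o_r$**

Choose the first action by $\pi_r$, and repeat the following cycle.

1. With probability $1-q$, execute a double lap of $r$ and end the cycle.
2. Otherwise execute one lap of $r$. Let $i$ be its label.
3. Execute scene $(r,i)$ through its round $t$. If $E$ fails, end the cycle.
4. Execute the transfer round. At its endpoint $y$, proceed with probability $(\mu\wedge\alpha_b^\circ)(y)/\mu(y)$, and otherwise end the cycle.
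5. Execute the rest of the lap of scene $b$, as in Lemma 5(b). If its label is not the target of $b$, end the cycle.
6. Execute the pending action. At the resulting state $s$, terminate with probability $w(s\mid x(b))/(4N\omega_b(s))$. Otherwise choose $\pi_r(s)$ and end the cycle.

Steps 3–6 form an *attempt from $i$*. An attempt costs more when $G$ is smaller, but it then occurs proportionally less often. Supplement E uses this cancellation to finish the proof.

## 6 Hard Environments

The first lower bound shows that the duration must exceed the approximation error by a factor at least linear in the dimension.

**Theorem 3.** *For all integers $d,N\ge1$ and all $K\ge2$, there is an MDP with $\dim_K\le d$ in which every compression with $L<dK/4$ and $\varepsilon=1/2$ has at least $N$ states.*

The second separates the two cases of Theorem 1.

**Theorem 4.** *For every $N\ge2$ and all sufficiently large $L$, there is an MDP with $H=(100L)^{2N+1}$ and $\dim_4=O(\log N)$ in which every compression with duration $L$ and $\varepsilon=1/10$ has at least $N$ states.*

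*Proofs.* See Supplement F. □

In Theorem 4, $N$ is of order $\log H/\log L$ and is exponential in the dimension bound. For nonlinear classes, one therefore cannot have both $\mathrm{poly}(d)$ states and a duration independent of $H$.

## 7 Conclusions and Discussions

If one low-dimensional class approximates the optimal values of all tasks, then at long horizons a few subgoal distributions preserve those values in an exact abstract model. Under this hypothesis, and with subgoals taken to be distributions, this answers the first two questions of [1]. Three questions remain.

*First, what is the right duration?* Our upper and lower bounds are both polynomial in $d$, but their exponents are far apart.

*Second, can the subgoals be learned efficiently?* Algorithm 1 ranges over all tasks and uses the true model. We prove no bound on computation or samples.

*Third, what holds for restricted task families?* Our proof applies the hypothesis to auxiliary tasks of its own making. A smaller family would need suitable closure properties.

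## References

[1] S. Guo, Q. Yan, X. Su, X. Hu, and F. Chen, "State-temporal compression in reinforcement learning with the reward-restricted geodesic metric," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2022.

[2] R. S. Sutton, D. Precup, and S. Singh, "Between MDPs and semi-MDPs," *Artif. Intell.*, 1999.

[3] G. Konidaris, L. P. Kaelbling, and T. Lozano-Pérez, "From skills to symbols," *J. Artif. Intell. Res.*, 2018.

[4] R. Rodriguez-Sanchez and G. Konidaris, "Learning abstract world models for value-preserving planning with options," arXiv:2406.15850, 2024.

[5] L. Li, T. J. Walsh, and M. L. Littman, "Towards a unified theory of state abstraction for MDPs," *ISAIM*, 2006.

[6] N. Ferns, P. Panangaden, and D. Precup, "Metrics for finite Markov decision processes," *UAI*, 2004.

[7] S. Mahadevan and M. Maggioni, "Proto-value functions," *J. Mach. Learn. Res.*, 2007.

[8] A. Touati and Y. Ollivier, "Learning one representation to optimize all rewards," *NeurIPS*, 2021.

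[9] A. Agarwal, S. Kakade, A. Krishnamurthy, and W. Sun, "FLAMBE: Structural complexity and representation learning of low rank MDPs," *NeurIPS*, 2020.

[10] D. Abel *et al.*, "Value preserving state-action abstractions," *AISTATS*, 2020.

[11] R. Cipollone, L. Iocchi, and M. Leonetti, "Realizable abstractions: Near-optimal hierarchical reinforcement learning," arXiv:2512.04958, 2025.

[12] E. Nummelin, "A splitting technique for Harris recurrent Markov chains," *Z. Wahrsch. Verw. Gebiete*, 1978.

[13] L. Lovász and P. Winkler, "Reversal of Markov chains and the forget time," *Combin. Probab. Comput.*, 1998.

[14] M. Kearns and R. Schapire, "Efficient distribution-free learning of probabilistic concepts," *J. Comput. Syst. Sci.*, 1994.

[15] R. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, 1989.

[16] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," *NeurIPS*, 2013.

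## Supplementary Materials

### A. Proofs of Proposition 1 and Theorem 2

*Proposition 1.* Take a configuration as in Definition 3, and suppose $k>d$.

In case (a), the approximants of $Q_{r_\theta}$ for $\theta\in\{\pm1\}^k$ realize every sign pattern around the levels $c_i$. This contradicts pseudo-dimension $d$.

In case (b), we argue as in [15]. By the Borsuk–Ulam theorem, some $\theta$ on the boundary of the cube has $e(r_\theta)=e(r_{-\theta})$. The two value functions then differ by at most $2K$. At a pair $z_i$ with $|\theta_i|=1$, they differ by more than $2K$. □

*Theorem 2.* The map $r\mapsto v_r\in\mathbb R^X$ is $H$-Lipschitz, since the value of each abstract policy is. Let $\Psi_0(s,v)=\sup_{o\in O_L}\sum_xP(x\mid s,o)v(x)$. Because $0\le R_r(s,o)\le L$,
$$0\le V_r(s)-\Psi_0(s,v_r)\le L+\varepsilon H.$$
Thus $v_r$ confines each $Q_r(z)$ to an interval of length $1+L+\varepsilon H\le2(L+\varepsilon H)$. Apply Proposition 1(b). □

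### B. Proofs of Lemmas 1–3

*Lemma 1.* Write $f=f_{r,u}$. Its Bellman equation is $f=u/\ell+(1-1/\ell)h$, where
$$h(z)=\gamma\sum_sp(s\mid z)\min_a\big[f(s,a)+\Delta_r(s,a)/\ell\big]\in[0,1].$$
Let $g=Q_r-\ell f$. Then $\max_ag(s,a)=V_r(s)-\ell\min_a[f(s,a)+\Delta_r(s,a)/\ell]$, so $\mathcal Tg=\mathcal TQ_r-\ell h$. Hence
$$g-\mathcal Tg=r-u+h\in[-1,2].$$
It follows that $r'=(1+r-u+h)/3$ is a task and that $Q_{r'}=(g+H)/3$. Both $f$ and $h$ are Lipschitz in $u$. □

*Lemma 2.* Suppose such objects exist. The left side of (2) is an average over the starting pair, so we may replace each $\sigma_i$ by a point mass at some $z_i$. All three terms are nonnegative.

For $\theta\in[-1,1]^k$, put
$$t_j=\frac{2j-1-\theta_j}{2k},\qquad U=\max_j t_ju_j.$$
The $t_j$ lie in $[0,1]$ and are nondecreasing. Since $U\ge t_iu_i$ and regrets are nonnegative,
$$f_{r,U}(z_i)\ge t_if_{r,u_i}(z_i)\ge t_i-\tfrac1{4k}.$$
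Since $U\le t_i+\sum_{j>i}u_j$, the given round shows that $f_{r,U}(z_i)\le t_i+\frac1{4k}$.

Let $r_\theta$ be the task that Lemma 1 assigns to $U$. It is continuous in $\theta$. For constants $c_i$ independent of $\theta$,
$$\Big|Q_{r_\theta}(z_i)-c_i-\frac{\ell\theta_i}{6k}\Big|\le\frac{\ell}{12k}.$$
As $\ell/(12k)>K$, this gives $\dim_K\ge k$, a contradiction. □

*Lemma 3.* A round with $|(\mu-\eta)_+|+\rho_r/\ell\le1-\delta$ would have $\rho_r\le\ell$ and $|\mu\wedge\eta|\ge\delta-\ell/H\ge\delta/2$. By assumption there is no such round from $\sigma$. The minimax theorem gives
$$1-\delta<\min_{(\mu,\rho_r)}\max_{u\in[0,1]^Z}\big[\mu(u)-\eta(u)+\rho_r/\ell\big]=\max_u\big[\sigma(f_{r,u})-\eta(u)\big].$$
Since $f_{r,u}\le1$, a maximizer has both required properties. □

### C. Proof of Lemma 4

*Step 1: a dominated chain.* Start with $\eta=0$. While the point mass at some pair does not meet $\eta$ under $r$, add to $\eta$ the outcome of a $\pi_r$-round from that pair.

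These rounds have zero regret. After $k$ additions, the functions from Lemma 3 would make the left side of (2) at most $k\delta\le1/(4k)$. So the process stops with $|\eta|\le d$.

From any pair, execute a round that meets $\eta$, and accept its endpoint $y$ with probability $(\mu\wedge\eta)(y)/\mu(y)$. Repeat until acceptance or killing. Call this a *hop*. It uses at most $2/\delta$ rounds in expectation. Hence its regret and duration are at most $3\ell/\delta$, and its outcome is at most $(2/\delta)\eta$.

Adjoin an absorbing state $\dagger$ for killing. Hops define a Markov kernel $\Pi$ on $Z\cup\{\dagger\}$. All its rows are bounded by the measure $m=(2/\delta)\eta+\mathbf 1_\dagger$, which has mass at most $C$.

*Step 2: quiet states.* Let $\beta=1/(4C)$ and $J=256C^3$. Call $y$ *quiet* if, for some $1\le j\le J$,
$$\sum_{y'}\Pi(y,y')\,\big\|\Pi^j(y',\cdot)-\Pi^{j+1}(y,\cdot)\big\|_1\le\beta/2. \tag{4}$$

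Run the chain $Y_t$ from any state. The measures $h_t=\Pi^{J+1-t}(Y_t,\cdot)$, for $0\le t\le J$, form a martingale. In the Hilbert norm $\|h\|_m^2=\sum_{y:m(y)>0}h(y)^2/m(y)$, they satisfy $\|h_t\|_m^2\le1$. Also $\|h\|_1^2\le C\|h\|_m^2$. Orthogonality of increments gives
$$\sum_{t<J}\mathbb E\|h_{t+1}-h_t\|_1^2\le C.$$
So some $t<J$ has $\mathbb E\|h_{t+1}-h_t\|_1\le\sqrt{C/J}=\beta/4$. By Markov's inequality, $Y_t$ is quiet with probability at least $1/2$.

*Step 3: common components.* Choose quiet states $y_1,y_2,\dots$ as long as possible, requiring each new row of $\Pi$ to overlap the pointwise maximum of the earlier rows in mass at most $1/2$. Each choice adds at least $1/2$ to the mass of that maximum. Hence there are at most $2C=n$ choices.

Afterwards, every quiet $y$ satisfies $|\Pi(y,\cdot)\wedge\Pi(y_i,\cdot)|\ge\beta$ for some $i$. Let $j$ be a fixed index witnessing (4) for $y_i$, and put
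$$\zeta=\Pi^{j+1}(y_i,\cdot),\qquad e=\sum_{y'}\Pi(y_i,y')\big(\zeta-\Pi^j(y',\cdot)\big)_+ .$$
Then $|e|\le\beta/2$. Keeping only the common part of the first transition gives
$$\Pi^{j+1}(y,\cdot)\ge\tilde\nu_i:=(\beta\zeta-e)_+,\qquad |\tilde\nu_i|\ge\beta/2.$$
The measure $\tilde\nu_i$ does not depend on $y$.

*Step 4: the run.* A trial first makes the $t$ hops of Step 2. If it reaches a quiet state $y$, it makes $j+1$ further hops. It then outputs $i$ with probability $\tilde\nu_i/\Pi^{j+1}(y,\cdot)$, evaluated at the endpoint.

A trial uses at most $2J$ hops and outputs a label with probability at least $\beta/4=1/(16C)$. Repeat trials until a label is output or the process is killed. The regret and duration are at most $(16C+1)\cdot2J\cdot3\ell/\delta\le D$.

Given survival and label $i$, the final pair has the law of $\tilde\nu_i$ restricted to $Z$ and normalized. Call this law $\nu_i^r$, discarding labels whose restriction is zero. □

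### D. Proofs of Lemmas 5–7

*Lemma 5.* The scene survives with probability at least $1/2$. Choose as target a label of probability at least $1/(2n)$. Let $p_t$ be its conditional probability after round $t$. This is a martingale in $[0,1]$ that depends only on the current pair and vanishes after killing. Some $1\le t<M$ therefore has
$$\mathbb E(p_{t+1}-p_t)^2\le\frac1{M-1}=\frac{\delta}{256n^3}.$$

The event $E=\{p_t\ge1/(4n)\}$ has probability at least $1/(4n)$, proving (a). Let $\alpha^\circ$ be the restriction of $\alpha$ to $\{p_{t+1}\ge1/(8n)\}$. The omitted mass is at most $4n(8n)^2\delta/(256n^3)=\delta$, proving (b).

For (c), let $\chi$ be the $r'$-reward plus the $r'$-regret of the whole scene. By (1), reward plus regret over any lifetime is at most $B$. In particular $\chi\le B$.

In a double lap whose first label is $i$, the second lap starts from $\nu_i^r$, given the history before the double lap. Summing over these second laps gives $G^*\chi\le B$. Thus $\chi\le B/G$.

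Conditioning on $E$ multiplies nonnegative expectations by at most $4n$. This gives the regret bound. Finally, every round satisfies $\mu(r')=R_{r'}/(\ell-1)$, because at each visited pair it stops with probability $1/\ell$ and otherwise collects the reward. Applying this to round $t$ gives $\sigma(r')\le4n\chi/(\ell-1)\le8nB/(G\ell)$. □

*Lemma 6.* Number the selected scenes in order. Let $r_i$ be their tasks and $G_i$ their frequencies, and put $\lambda_i=\lambda_{G_i}$. Lemmas 3 and 5(b) provide functions $u_i$ with
$$\sigma_i(f_{\lambda_ir_i,u_i})\ge1-\delta,\qquad \alpha_i(u_j)\le2\delta\quad(i<j). \tag{5}$$

*General case.* Suppose $k$ selected scenes have the same frequency $G$. Renumber them $1,\dots,k$, and write $\lambda=\lambda_G$. We combine their tasks into a single task that violates Lemma 2. Let
$$F=\frac\lambda\delta\sum_{i=1}^kQ_{r_i},\qquad\text{so that}\qquad \mathcal TF\le F\le B:=\frac{\delta\ell G}{n}.$$
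Let $\bar Q$ be the fixed point of the contraction $Q\mapsto\min(F,1+\mathcal TQ)$, and put $\bar r=\bar Q-\mathcal T\bar Q$.

Clearly $\bar r\le1$, with equality wherever $\bar Q<F$. Where $\bar Q=F$, we have $\bar r\ge F-\mathcal TF\ge0$. So $\bar r$ is a task, and $Q_{\bar r}=\bar Q\le B$.

Consider a round from a pair $z$ with $\bar Q(z)=F(z)$. Using (1) for $\bar r$ and for each $r_i$,
$$\rho_{\bar r}\ge\bar Q(z)-\mu(\bar Q)-\ell\ge F(z)-\mu(F)-\ell\ge\rho_{\lambda r_i}/\delta-\ell .$$
Therefore $\rho_{\bar r}\ge\delta\rho_{\bar r}\ge\rho_{\lambda r_i}-\delta\ell$. At all other pairs $\bar r=1$. Hence, everywhere,
$$f_{\bar r,u_i}\ge f_{\lambda r_i,u_i}-\delta-\bar r .$$

By Lemma 5(c), $\sigma_i(\bar r)\le8\delta$, and the round from $\sigma_i$ to $\alpha_i$ has $\bar r$-regret at most $4\delta\ell$. Together with (5), this bounds the left side of (2) for $\bar r$ by
$$10\delta+2(k-1)\delta+4\delta\le8k\delta<\tfrac1{4k}.$$
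This contradicts Lemma 2.

*Linear case.* A $d$-dimensional space has pseudo-dimension $d$, so all earlier lemmas apply. Suppose $2d$ scenes are selected, and form the $2d\times2d$ matrix
$$\Gamma_{ij}=\sigma_i(f_{\lambda_jr_j,u_j})\in[0,1].$$

The constant $H$ is the value function of the task $1$. By Lemma 1, each $f_{\lambda_jr_j,u_j}$ is therefore within $5K/\ell=\delta$ of the linear space. So $\Gamma$ is entrywise within $\delta$ of a matrix of rank at most $d$.

Its diagonal entries are at least $1/2$. For $i<j$ we have $G_i\ge G_j$, so (5) and Lemma 5(c) give
$$\Gamma_{ij}\le2\delta+\frac{4n\lambda_jH}{G_i\ell}\le3\delta .$$

We finish with a determinant comparison, as in bounds on the eluder dimension [16]. Set the entries above the diagonal to zero. The resulting triangular matrix has determinant at least $4^{-d}$ and is entrywise within $4\delta$ of a matrix of rank at most $d$. Its largest $d$ singular values are at most $2d$, and the others are at most $8d\delta$. Thus $4^{-d}\le(16d^2\delta)^d$, which is false because $16d^2\delta<0.16$. □

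*Lemma 7.* If $\omega_b$ has an atom of mass at least $1/(4N)$, assign to $b$ the point mass at one such atom. Identify equal point masses, and set their states aside.

Every other $\omega_b$ has all atoms below $1/(4N)$, so it keeps mass at least $3/4$ on the remaining states. We apply the round-robin rule from fair division. These measures take turns in cyclic order, each claiming its heaviest unclaimed state, until none remain.

Fewer than $N$ states are claimed before the first turn of $b$, and they have $\omega_b$-mass at most $1/4$. Each claim of $b$ is at least as heavy under $\omega_b$ as each of the fewer than $N$ claims made before its next turn. So $b$ receives mass at least $1/(2N)$. Assign to $b$ the normalized restriction of $\omega_b$ to its states.

The assigned distributions have disjoint supports. Take them as the weights $w(\cdot\mid x)$, and extend $\phi$ arbitrarily to the other states. □

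### E. Proof of Theorem 1

Put
$$p_0=\frac{q\delta}{1024\,n^2N^2},\qquad L_0=\frac{14T}{p_0}.$$
We have $T=O(k^{16}K/\varepsilon)$ and $1/p_0=O(k^{19}N^2/\varepsilon)$. Hence $L_0\le L$ for a suitable $c_0$.

If $H<4T$, take a single abstract state. The option that follows $\pi_r$ until killed is vacuously exact, is optimal, and has duration $H\le L_0$. Assume from now on that $H\ge4T$, and fix a task $r$.

*Exactness.* Whatever pair Step 5 of Algorithm 2 starts from, its final pair has the target distribution of $b$, given the target label. Step 6 then terminates with sub-probability law $\gamma\,w(\cdot\mid x(b))/(4N)$.

Summing over cycles shows that $P(\cdot\mid s,o_r)$ is a nonnegative combination of the distributions $w(\cdot\mid x)$. These lie in different cells of $\phi$, so $o_r$ is exact.

*Duration.* A cycle has duration at most $7T$. By Lemma 5(a), Eq. (3), Lemma 5(b), and $\gamma\ge1/2$, a cycle from any pair terminates the option with probability at least
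$$q\cdot\frac12\cdot\frac1{4n}\cdot\frac{\delta}{2N}\cdot\frac1{8n}\cdot\frac1{8N}=p_0 .$$
The duration of $o_r$ is therefore at most $7T(1+1/p_0)\le L_0$.

*Loss.* Execute $o_r$ repeatedly from a state $s$. The value of this policy is at most $V_r^\phi(s)$. By (1), it equals $V_r(s)$ minus the total regret.

Each completed lap takes at least $T$ steps. So the expected number of laps begun in Steps 1 and 2 is at most $1+H/T\le2H/T$. Their total regret is at most $2HD/T\le\varepsilon H/2$.

An attempt from $i$ starts with law $\nu_i^r$, given the history before its cycle. Let $G$ be the frequency of $(r,i)$. Steps 3 and 6 have no regret, and Step 4 is bounded by (3). Step 5 starts from a measure dominated by $\alpha_b$, so Lemma 5(c) applies to scene $b$ with $r'=r$ and $B=H$. The regret of the attempt is at most
$$\frac{\ell}{\lambda_G}+\frac{4nH}{G}\le\frac{2nkH}{\delta^2G}.$$

The coin in Step 1 is tossed before the first lap of the cycle. Hence the expected number of attempts from $i$ is $q/(1-q)$ times the expected number of double laps with first label $i$. Our policy is among those that define $G^*$. So the expected number of attempts from $i$ is at most $2qG^*\le4qG$.

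Summing over at most $n$ labels, the total regret of all attempts is at most
$$\frac{8qn^2kH}{\delta^2}=\frac{\varepsilon H}{2}.$$
Thus $V_r^\phi(s)\ge V_r(s)-\varepsilon H$. □

### F. Proofs of Theorems 3 and 4

In both proofs we exhibit $N$ states that must satisfy $w(s\mid\phi(s))>1/2$. Such states lie in different cells of $\phi$.

*Theorem 3.* Let $S=A=\{1,\dots,N\}$ and $H=dK$. Action $a$ moves state $s$ to $\max(s,a)$. For $s\le s'$, every task has $V_r(s)\ge V_r(s')-1$.

Order the pairs in Definition 3 by their successor states. Then $Q_r(z_i)\ge Q_r(z_{i+1})-2$ for every task. Taking $\theta_i=-1$ and $\theta_{i+1}=1$ gives $c_i-c_{i+1}>2K-2\ge K$. All levels lie in $[0,H]$, so $\dim_K\le d$.

Now give reward $1$ only at state $s$, so that $V_r(s)=H$. Suppose $w(s\mid\phi(s))\le1/2$. Every exact option then ends at $s$ with probability at most $1/2$, and $s$ cannot be re-entered once it is left. In expectation at most two options start at $s$. Hence $V_r^\phi(s)\le2L<H/2$, a contradiction. □

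*Theorem 4.* Choose an even $m=O(\log N)$ and sets $I_1,\dots,I_N\subset\{1,\dots,m\}$ of size $m/2$ with pairwise intersections at most $3m/8$. Random sets have this property with positive probability.

Let $q_j$ be a distribution within total variation $0.01$ of the uniform distribution on $I_j$. Choose these generically, so that any $m$ of them are affinely independent. Let $\bar q$ be uniform on $\{1,\dots,m\}$.

For any $m$ indices, the equations $(q_j-\bar q)\cdot v=1$ have no common solution $v$. Otherwise the affine function $q'\mapsto(q'-\bar q)\cdot v$ would equal $1$ on the whole simplex, including at $\bar q$. Since linear subspaces are closed, there is $\kappa>0$ such that no $v$ satisfies $m$ of these equations to within $\kappa$.

Let $\Lambda=100L$, with $L\ge1$ so large that $2/\Lambda<\kappa$. Set $p_j=\Lambda^{-2j}$ and $H=\Lambda^{2N+1}$. The MDP has a hub, rooms $1,\dots,N$, and $m$ absorbing terminals. From the hub, the agent moves to a room of its choice. Room $j$ has two actions:

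- *Wait* moves to a terminal drawn from $q_j$ with probability $p_j$, and otherwise stays in the room.
- *Leave* moves to a terminal drawn from $\bar q$ with probability $\Lambda p_j$, and otherwise moves to the hub.

Action sets are padded with copies.

*Dimension.* Fix a task. Let $v$ be its vector of terminal values and $h$ its hub value, and put $g=h-\bar q\cdot v$. With $l_j=\gamma(h-\Lambda p_jg)$, we have
$$h-\Lambda p_jg-1\le l_j\le V_r(j)\le h+1.$$
Let $\xi_j=(V_r(j)-l_j-3)_+$, and suppose $\xi_j>0$. Then $\Lambda p_jg>1$ and $|V_r(j)-h|\le\Lambda p_jg$. Leaving is worth at most $l_j+1$, so waiting is optimal. The Bellman equation for waiting gives $|V_r(j)-q_j\cdot v|\le1/p_j$. Consequently,
$$\big|(q_j-\bar q)\cdot v/g-1\big|\le\Lambda p_j+\frac1{p_jg}.$$

If also $\xi_{j'}>0$ for some $j'>j$, then $p_jg\ge\Lambda^2p_{j'}g>\Lambda$, and the right side is at most $2/\Lambda$. By the choice of $\kappa$, the vector $\xi$ has at most $m$ nonzero entries.

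Since Vandermonde matrices are invertible, $\xi$ is determined by the $2m$ sums $\sum_jj^i\xi_j$ for $0\le i<2m$. These sums, together with $v$ and $h$, are continuous in $r$. They determine $V_r$ to within $3$, and so $Q_r$ to within $4$. Proposition 1(b) gives $\dim_4\le3m+1$.

*Number of states.* Give reward $1$ exactly on the terminals in $I_j$. Waiting in room $j$ earns at least $0.99(1-2/\Lambda)H\ge0.97H$.

Suppose $w(j\mid\phi(j))\le1/2$. Each option started in room $j$ then ends the current stay there with probability at least $1/2$. So a stay lasts at most $3L$ steps in expectation. Every stay after the first requires a preceding use of *leave* in room $j$, so the expected number of stays is at most $1+1/(\Lambda p_j)$.

The probability of reaching a terminal by waiting in room $j$ is therefore at most $3L(p_j+1/\Lambda)\le0.06$. Every other way of reaching a terminal lands in $I_j$ with conditional probability at most $0.76$. Hence $V_r^\phi(j)\le0.82H<V_r(j)-H/10$, a contradiction. □
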